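# A SHORT PROOF OF EXACTNESS FOR IP COLUMN GENERATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Vanderbeck and Wolsey solve an integer master program, whose finitely many nonnegative integer columns are described by a mixed integer program, by branching on the total weight of the columns that dominate a vector $p$. One argument shows that a suitable $p$ exists. A second shows, for 0-1 columns, that $p$ needs at most $\bar b+1$ positive components, where $\bar b\ge 1$ is the largest right hand side. We replace both arguments by one short induction, based on a splitting step of Vanderbeck. It applies to general nonnegative integer columns and gives the better bound $2+\lfloor\log_2\bar b\rfloor$. The simplification concerns the exactness theorem together with its support bound; for the existence of $p$ alone, the original argument remains shorter.

**Keywords:** Integer Programming, Column Generation, Branching

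## 1 Introduction

Column generation has been used in integer programming since the work of Gilmore and Gomory [5] on cutting stock. To obtain optimal integer solutions, one needs a branching rule that cuts off every fractional solution and can be expressed in the pricing subproblem. Ryan and Foster [9] gave such a rule for set partitioning, and Vanderbeck and Wolsey [12] extended it to integer columns and right hand sides. Vanderbeck [10,11] later developed schemes using both upper and lower bounds on the components of a column. See Barnhart et al. [1] and Desrosiers et al. [3] for surveys.

We study the master program of [12]:

$$
(P)\qquad \min\Big\{\sum_{q\in Q}c_q\lambda_q:\ \sum_{q\in Q}q\lambda_q=b,\quad L\le\sum_{q\in Q}\lambda_q\le K,\quad \lambda\in Z_+^Q\Big\}.
$$

Here $b\in Z_+^m$, and $L$ and $K$ are integers. The columns and their costs are given by a set $W\subseteq Z_+^m\times R^n$ and a cost vector $(g,h)$:

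$$
Q=\{x:(x,w)\in W\text{ for some }w\},\qquad c_q=\min\{gq+hw:(q,w)\in W\}.
$$

Throughout we assume that $W$ has a mixed integer linear formulation, that these minima are attained, and that $Q$ is finite. We fix $d\in Z_+^m$ with $q\le d$ for all $q\in Q$. One may always add $x\le b$ to $W$ without losing a solution of $(P)$, and then $d=b$ will do. We put $\bar b=\max\{1,b_1,\dots,b_m\}$. Cutting stock is the standard example with general integer columns, and vehicle routing the standard example with 0-1 columns and $\bar b=1$.

The algorithm of [12] branches on the total weight of the columns $q\ge p$. Each positive component of $p$ adds to the subproblem, so one wants to know both that a suitable $p$ exists and that its support can be kept small. In [12] existence is proved by taking a maximal fractional column, which gives no control of the support. The bound $\bar b+1$ is then proved separately for 0-1 columns. That proof passes to a minimal branching vector, forms a chain of partial sums, and treats two cases according to whether the sums are distinct.

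We obtain both facts from one statement: *a nonempty set of fractional columns that cannot be detected using $t$ components has weight at least $2^t$.* No extremal column or vector is chosen, and 0-1 columns need no separate treatment. The proof is shorter than that of the support bound in [12], and it makes the existence proof unnecessary.

The closest earlier argument is that of Vanderbeck [10]. He repeatedly splits the fractional columns on one component and keeps the lighter part. This yields a branching set defined by logarithmically many upper *and* lower bounds, which is in general not a set on which the algorithm of [12] can branch. We use his split, and add a subtraction that lets the induction work with lower bounds only. The same doubling pattern is familiar from the bounds on null designs and trades (Frankl and Pach [4], Hwang [6]) and from the minimum distance of Reed-Muller codes [7]. None of these results is used below.

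Section 2 states the algorithm and proves the theorem. Section 3 deduces the results for 0-1 columns and shows that the support bound cannot be lowered. Section 4 explains how to compute the branching vector, and Section 5 completes the comparison with other proofs.

## 2 The Algorithm and its Exactness

For $A\subseteq Q$ and $p\in Z_+^m$, write

$$
A(p)=\{q\in A:q\ge p\},\qquad \lambda(A)=\sum_{q\in A}\lambda_q .
$$

We call $\lambda(A)$ the *weight* of $A$. Let $|p|$ be the number of positive components of $p$, let $e_i$ be the $i$th unit vector, and let $\vee$ denote the componentwise maximum. "Fractional" means "not an integer".

The linear program at a node $u$ of the enumeration tree is

$$
(LP^u)\qquad
\begin{array}{ll}
\min\ \sum_{q\in Q}c_q\lambda_q & \\
\sum_{q\in Q}q\lambda_q=b & \\
\lambda(Q(p^j))\le K^j & j\in G^u\\
\lambda(Q(p^j))\ge L^j & j\in H^u\\
\lambda\ge0. &
\end{array}
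$$

The index sets $G^u$ and $H^u$ are disjoint. At the root they describe just the two constraints $L\le\lambda(Q(0))\le K$. A node is processed as follows.

**COLUMN GENERATION.** Solve $(LP^u)$ restricted to the columns generated so far, obtaining optimal dual values $\pi$ for the equations and $\sigma_j$ for the inequalities. Find $q\in Q$ minimizing the reduced cost

$$
c_q-\pi q-\sum_{j:\ q\ge p^j}\sigma_j. \tag{1}
$$

If the minimum is negative, add $q$ and repeat. If the restricted program is infeasible, first apply this procedure to the usual phase one problem, with artificial variables and with $g=0$, $h=0$.

**PRUNING.** Close the node if $(LP^u)$ is infeasible or its value is no smaller than that of the best integer solution known. Otherwise let $\lambda$ be the optimal solution found. If $\lambda$ is integral, record it and close the node.

**SEPARATION.** If the node is still open, choose $p\in Z_+^m$ such that $\alpha=\lambda(Q(p))$ is fractional.

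**BRANCHING.** Create two children, adding $\lambda(Q(p))\le\lfloor\alpha\rfloor$ to one and $\lambda(Q(p))\ge\lfloor\alpha\rfloor+1$ to the other.

The theorem below collects the exactness result of [12], with the support bound strengthened and extended to general integer columns.

**Theorem.** *Under the assumptions of Section 1:*

*(i) If $\lambda\ge0$ satisfies $\sum_q q\lambda_q=b$ and is not integral, then $\lambda(Q(p))$ is fractional for some $p\in Z_+^m$ with $|p|\le2+\lfloor\log_2\bar b\rfloor$.*

*(ii) At every node, minimizing (1) is a mixed integer program. It is obtained from $W$ by adding at most $|p^j|+1$ binary variables and $2|p^j|+1$ constraints for each $j\in G^u\cup H^u$.*

*(iii) For any choice of nodes and branching vectors, the algorithm stops after finitely many steps, with an optimal solution of $(P)$ or the correct conclusion that none exists.*

We begin with separation. Fix $\lambda\ge 0$, and let $F$ be the set of columns $q$ for which $\lambda_q$ is fractional.

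**Proposition 1** *Let $A\subseteq F$ be nonempty and let $t\ge0$ be an integer. If $\lambda(A(p))$ is an integer for every $p\in Z_+^m$ with $|p|\le t$, then $\lambda(A)\ge2^t$.*

**Proof.** Taking $p=0$ shows that $\lambda(A)$ is a positive integer. This settles $t=0$, and shows that $A$ has at least two columns. So for some component $k$ and positive integer $a$, both $A^+=\{q\in A:q_k\ge a\}$ and $A^-=A\setminus A^+$ are nonempty. For $t\ge1$ and $|p|\le t-1$, the numbers

$$
\lambda(A^+(p))=\lambda(A(p\vee ae_k)),\qquad
\lambda(A^-(p))=\lambda(A(p))-\lambda(A^+(p)) \tag{2}
$$

are integers. By induction on $t$, each of $A^+$ and $A^-$ has weight at least $2^{t-1}$. ∎

**Proof of (i).** If $F=\{0\}$, take $p=0$. Otherwise choose a row $i$ for which $A=F(e_i)$ is nonempty. That row gives $0<\lambda(A)\le b_i$. Hence, by Proposition 1, $\lambda(A(p'))$ is fractional for some $p'$ with $|p'|\le1+\lfloor\log_2b_i\rfloor$. Put $p=p'\vee e_i$. Then $F(p)=A(p')$, and the columns outside $F$ have integer weights, so $\lambda(Q(p))$ is fractional. ∎

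The other two parts are routine. For the subproblem we use the standard model of a disjunction: either $x\ge p$, or some component of $x$ falls short.

**Proposition 2** *Let $p\in Z_+^m$, let $S=\{i:p_i>0\}$, and let $x\in Z_+^m$ satisfy $x\le d$. The system*

$$
z+\sum_{i\in S}\eta_i=1,\qquad
p_iz\le x_i\le d_i-(d_i-p_i+1)\eta_i\quad(i\in S) \tag{3}
$$

*has a solution in binary variables $z,\eta_i$. In every such solution, $z=1$ if and only if $x\ge p$.*

**Proof.** Exactly one binary variable equals 1. If it is $z$, the inequalities reduce to $x\ge p$. If it is $\eta_i$, they reduce to $x_i\le p_i-1$. ∎

**Proof of (ii).** Add to $W$ a copy of (3) for each $p^j$, with indicator $z^j$, and minimize $(g-\pi)x+hw-\sum_j\sigma_jz^j$. By Proposition 2 every $x=q\in Q$ remains feasible, and minimizing over the other variables gives exactly (1). ∎

**Proof of (iii).** The node programs are bounded, as $\lambda(Q)\le K$. Columns already present have nonnegative reduced cost, so each generated column is new. Since $Q$ is finite, each phase of column generation ends, and by linear programming duality $(LP^u)$ is then solved or shown to be infeasible. By (i), SEPARATION can always be carried out.

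After a branching on $p$ with $\lfloor\alpha\rfloor=\ell$, no descendant has a solution with $\ell<\lambda(Q(p))<\ell+1$. Thus no pair $(p,\ell)$ is used twice on a path from the root. As $0<\alpha\le K$, every pair used satisfies $0\le p\le d$ and $0\le \ell<K$. The binary tree is therefore finite.

Branching loses no integer solution, and a closed node contains none better than the best one recorded. So at termination the best recorded solution is optimal, and if none was recorded then $(P)$ is infeasible. ∎

This completes the proof of the theorem. We note two refinements.

**Observation 1.** The row $i$ in the proof of (i) may be any row in which a fractional column is positive. The resulting vector satisfies $p\ge e_i$ and $|p|\le2+\lfloor\log_2b_i\rfloor$.

**Observation 2.** Suppose that $\lambda$ is not integral, and let $f$ be the sum of the fractional parts of the $\lambda_q$. If $f<1$, we can branch on $p=0$. Otherwise apply Proposition 1 to the vector of fractional parts, with $A=F$. This gives a branching vector with $|p|\le1+\lfloor\log_2f\rfloor$. Thus the logarithmic bound of [10] holds using lower bounds alone.

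## 3 The 0-1 Case

Now let $Q\subseteq\{0,1\}^m$. If $\lambda(Q(p))$ is fractional, then $Q(p)$ is nonempty, so $p$ is a 0-1 vector. Moreover

$$
2+\lfloor\log_2\bar b\rfloor\le\bar b+1,
$$

with strict inequality for $\bar b\ge3$. Part (i) of the theorem therefore contains the support bound of [12, Proposition 5]. It also gives the classical rule for set partitioning.

**Proposition 3** *(Ryan and Foster [9]) Let $b=(1,\dots,1)$, and let $\lambda$ be a feasible solution of $(LP^u)$ in which some nonzero column has fractional weight. Then there are rows $r\ne s$ with $0<\lambda(Q(e_r+e_s))<1$. The two branches can be imposed by restricting the columns to those with $x_r+x_s\le1$ and to those with $x_r=x_s$, respectively.*

**Proof.** Observation 1 gives a branching vector $p\ge e_r$ with $|p|\le2$. As $\lambda(Q(e_r))=1$, we have $p=e_r+e_s$ for some $s\neq r$, and $0<\lambda(Q(p))<1$. The branch $\lambda(Q(p))\le0$ says that all columns with $q_r=q_s=1$ have weight zero. Adding rows $r$ and $s$ gives

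$$
2\lambda(Q(p))+\lambda(\{q\in Q:q_r\ne q_s\})=2 .
$$

So the branch $\lambda(Q(p))\ge1$ says that all columns with $q_r\ne q_s$ have weight zero. ∎

The word "nonzero" is needed, since the weight of the zero column appears in no set $Q(e_r+e_s)$.

Pairs of rows do not suffice for general demands; see da Silva and Schouery [2]. In fact the bound in (i), which concerns all nonnegative solutions of the equations, is attained for every $\bar b$.

**Observation 3.** Given $\bar b\ge1$, put $m=2+\lfloor\log_2\bar b\rfloor$ and $Q=\{0,1\}^m$. Give every column weight $1/2$, and add the nonnegative integer $\bar b-2^{m-2}$ to the weight of the all-ones column. Every row sum is then $\bar b$. For $p\in\{0,1\}^m$,

$$
\lambda(Q(p))=2^{m-|p|-1}+\bar b-2^{m-2},
$$

which is fractional only when $|p|=m$.

## 4 Implementation

The proof gives a procedure for SEPARATION that looks only at the fractional columns. Suppose that $F\neq\{0\}$, and start from a nonempty set $A=F(e_i)$.

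If $\lambda(A)$ is fractional, return $p=0$. Otherwise split $A$ as in Proposition 1, and call the procedure on the lighter part. The call returns a vector $p$ such that the columns of that part dominating $p$ have fractional weight. By (2), at least one of $\lambda(A(p))$ and $\lambda(A(p\vee ae_k))$ is fractional. Return the corresponding vector. If $p'$ is the final output, branch on $p'\vee e_i$.

A set is split only when its weight is at least 1, and the weight is at least halved each time. So there are at most $1+\lfloor\log_2b_i\rfloor$ splits, each requiring $O(m|F|)$ arithmetic operations. The procedure need not find a vector of minimum support, and we make no claim about the size of the resulting tree in practice.

## 5 Further Remarks

If no bound on $|p|$ is wanted, the two-line maximal column argument of [12, Proposition 1] is shorter than our induction, and we do not improve on it. Existence alone also follows from Möbius inversion [8]. Writing $[\,\cdot\,]$ for an indicator, expand

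$$
[x=q]=\prod_{i=1}^m\big([x_i\ge q_i]-[x_i\ge q_i+1]\big)
$$

and sum against $\lambda_x$. This expresses $\lambda_q$ as an integer combination of the numbers $\lambda(Q(p))$. Either argument may produce a vector with $m$ positive components, so neither gives the support bound or the rule of Ryan and Foster without further work.

One could also reach the logarithmic bound from [10] in two stages. First construct a set of fractional weight defined by upper and lower bounds, and then remove the upper bounds by an expansion like the one above. We have not seen the bound stated for the sets $Q(p)$, but it is close to [10] in this sense. The point of Proposition 1 is that the subtraction in (2) removes the need for both the intermediate sets and the expansion.

Finally, the lower bounds used in [12] to stop column generation early are an acceleration of the basic algorithm. They play no part in its exactness and are not treated here.

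## 6 References

[1] C. Barnhart, E.L. Johnson, G.L. Nemhauser, M.W.P. Savelsbergh and P.H. Vance, Branch-and-Price: Column Generation for Solving Huge Integer Programs, Operations Research 46, 316-329 (1998).

[2] R.F.F. da Silva and R.C.S. Schouery, Solving Cutting Stock Problems via an Extended Ryan-Foster Branching Scheme and Fast Column Generation, arXiv:2308.03595 (2023).

[3] J. Desrosiers, M. Lübbecke, G. Desaulniers and J.B. Gauthier, Branch-and-Price, Les Cahiers du GERAD G-2024-36, Montréal (2024).

[4] P. Frankl and J. Pach, On the Number of Sets in a Null t-Design, European Journal of Combinatorics 4, 21-23 (1983).

[5] P.C. Gilmore and R.E. Gomory, A Linear Programming Approach to the Cutting Stock Problem, Operations Research 9, 849-859 (1961).

[6] H.L. Hwang, On the Structure of (v,k,t) Trades, Journal of Statistical Planning and Inference 13, 179-191 (1986).

[7] F.J. MacWilliams and N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, Amsterdam (1977).

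[8] G.-C. Rota, On the Foundations of Combinatorial Theory I: Theory of Möbius Functions, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 2, 340-368 (1964).

[9] D.M. Ryan and B.A. Foster, An Integer Programming Approach to Scheduling, in A. Wren (ed.), *Computer Scheduling of Public Transport*, North-Holland, Amsterdam, 269-280 (1981).

[10] F. Vanderbeck, On Dantzig-Wolfe Decomposition in Integer Programming and Ways to Perform Branching in a Branch-and-Price Algorithm, Operations Research 48, 111-128 (2000).

[11] F. Vanderbeck, Branching in Branch-and-Price: A Generic Scheme, Mathematical Programming 130, 249-294 (2011).

[12] F. Vanderbeck and L.A. Wolsey, An Exact Algorithm for IP Column Generation, Operations Research Letters 19, 151-159 (1996). Proposition numbers refer to the version of August 1995.
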